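# Ensembles That Learn Their Own Potential: Sampling From Noisy Likelihoods At The Regression Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a likelihood is expensive and its evaluations are noisy, it is natural to fit a smooth surrogate to its values at an ensemble of particles, move the particles by Langevin dynamics in the surrogate, and refit. The ensemble Gaussian process sampler of Dunbar, Duncan, Stuart and Wolfram is of this type, and its ergodicity and bias were left open. The difficulty is feedback: the surrogate determines its own training points, and it is trained on values but used through its gradient. We show that, for bounded log-likelihoods with a smooth large scale part, this feedback does not degrade the rate of convergence. For least squares over any uniformly smooth class, the total variation error of the sampler is bounded by the regression error, at all times after a burn-in from an arbitrary initial ensemble. No derivative is lost, the prefactor is polynomial in the dimension, and the dependence on the regression error is optimal up to logarithms. The noise need only have small local averages. We then prove that the ensemble Gaussian process sampler is geometrically ergodic. For smooth problems with periodic noise of lengthscale $\epsilon$, its $N$-particle invariant law has relative entropy $O((N^{-1}+\epsilon^2)^{1-\kappa})$ per particle with respect to independent draws from the noise-free posterior, for any $\kappa>0$ and suitable hyperparameters.

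## 1. Introduction

This paper concerns samplers driven by a surrogate fitted to their own particles. Its message is that the Brownian motion already present in such a sampler supplies all the exploration the regression needs. Subsection 1.1 describes the problem, Subsection 1.2 discusses earlier work, and Subsection 1.3 lists the results.

### 1.1. The Setting

Consider a Bayesian inverse problem on $\mathbb R^d$ with forward model $G_0$, data $y$, observational covariance $\Gamma$ and prior $\mathcal N(0,\Sigma)$. Writing $|\cdot|_A=|A^{-1/2}\cdot|$, the posterior is
$$\pi_0(x)\propto\exp\big(-\Phi_0(x)-\tfrac12|x|_\Sigma^2\big),\qquad \Phi_0=\tfrac12|y-G_0|_\Gamma^2 .$$
We cannot evaluate $\Phi_0$. An evaluation at $x$ returns instead
$$\Phi_\epsilon(x,\omega)=\Phi(x)+\eta(x,\omega),$$
where $\Phi$ is smooth and the noise $\eta$ is merely measurable. The seed $\omega$ is drawn afresh at each evaluation, and is absent if the noise is deterministic. The noise is not small, but we ask that its local averages
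$$\eta_a(x)=\mathbb E\,\eta(x+a\xi,\omega),\qquad \xi\sim\mathcal N(0,I),$$
be small. The target is $\pi\propto e^{-V}$, where $V=\Phi+\frac12|x|^2_\Sigma$. It equals $\pi_0$ when $\Phi-\Phi_0$ is constant.

We study the particle system
$$dX^i_t=-\nabla f_t(X^i_t)\,dt-\Sigma^{-1}X^i_t\,dt+\sqrt2\,dW^i_t,\qquad i=1,\dots,N, \tag{1.1}$$
with independent Brownian motions $W^i$. The surrogate is refitted at times $0,\tau,2\tau,\dots$. If $\underline t$ is the last such time up to $t$, then $f_t$ is a regression of the values $Y^i=\Phi_\epsilon(X^i_{\underline t},\omega^i_{\underline t})$ on the points $X^i_{\underline t}$. No other evaluations are made. For deterministic noise we also allow continuous refitting: $\tau=0$ and $\underline t=t$. Our estimates apply to any solution with $f_t$ progressively measurable.

When $f_t$ is a Gaussian process posterior mean, (1.1) is the ensemble Gaussian process sampler (EGPS) of [1].

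Two things might go wrong. The particles could settle where the noise is favourable, so that the regression confirms its own errors. Or they could form a configuration on which values say little about gradients. We rule out both.

### 1.2. Literature Review

Dunbar, Duncan, Stuart and Wolfram [1] argued by formal expansions that the ensemble Kalman sampler [2, 3] averages out rapid fluctuations, while gradient-based Langevin samplers do not. The Kalman sampler is in general exact only for linear problems. Drawing on [4], they therefore proposed the EGPS as a method that should be both robust and accurate, and supported this numerically. They left open its stability, ergodicity and asymptotic bias, the choice of hyperparameters, and the frequency of refitting. The recent ergodicity theorem of [5] concerns ensembles with exact gradients.

There is a rigorous theory for derivative-free Langevin methods that use auxiliary evaluations. The multiscale sampler of [6] and zeroth-order Langevin Monte Carlo [7] take finite differences along prescribed Gaussian perturbations. Della Noce and Vaes [8] prove uniform-in-time error bounds for the former on the torus, and discuss oscillatory potentials. In these methods the law of the design around the current state is fixed in advance. Pseudo-marginal methods [9] are exact, but need unbiased estimates of the likelihood.

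Errors of surrogate posteriors for a given design are bounded in [10, 11]. Helin, Stuart, Teckentrup and Zygalakis [11] conclude that training points should follow the posterior, and observe that this is circular. Sequential designs that accumulate evaluations are treated in [12, 13] and surveyed in [14]. In (1.1) there is no acquisition rule and old evaluations are discarded. We know of no previous error bound for this loop.

Several ideas in our proofs are borrowed. Comparison with independent particles through Girsanov's theorem and the entropy inequality follows [15, 16]. The same inequality controls adaptively selected statistics in [17]. That random perturbation tames least squares on adaptive data is a theme of smoothed online learning [18]. We localize kernel regression by the method of Combes and Thomas [19]. The step we add is a contraction argument: over a short window, the dependence between particles is bounded by a small multiple of the force error being estimated.

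### 1.3. Our Contributions

- We prove that least squares surrogates sample at the regression rate, uniformly in time (Theorem 3.2). Neither convexity nor weak interaction is assumed.
- We prove that the EGPS is geometrically ergodic and bound its bias (Proposition 4.1, Theorem 4.2 and Corollary 4.3). The result gives explicit hyperparameters and refitting intervals.
- We identify an order one bias that arises when the noise variance depends on the parameter, and remove it for time-averaged data (Subsection 2.3).

Section 2 gives examples of the noise model. Sections 3 and 4 state the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Motivating Examples

### 2.1. Periodic Fluctuations

As in [1], let $\Phi_\epsilon(x)=\frac12|y-G_0(x)-G_1(x/\epsilon)|^2_\Gamma$. Suppose that $G_0\in C_b^\beta$ and that $G_1$ is bounded, measurable, periodic and of mean zero. Take $\Phi=\Phi_0+\frac12\int_{\mathbb T^d}|G_1|_\Gamma^2$, so that $\pi=\pi_0$.

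Then $\eta$ is a finite sum of terms $u(x)p(x/\epsilon)$, with $u\in C^\beta_b$ and $p$ bounded, periodic and of mean zero. Such a $p$ is the divergence of $\nabla\Delta^{-1}p$, which has the same three properties. Integrating by parts $\beta$ times gives
$$\sup|\eta_a|\le \mathrm{const}\cdot(\epsilon/a)^\beta,\qquad 0<a\le1. \tag{2.1}$$

### 2.2. Unstructured Fluctuations

Suppose only that deterministic $\Phi_\epsilon$ are uniformly bounded and converge weak-$*$ to $\Phi$. For fixed $a$, the functions $\eta_a$ are equicontinuous and tend to zero pointwise as $\epsilon\to0$. They therefore tend to zero locally uniformly, which is all that Theorem 3.2 needs.

### 2.3. Time-Averaged Data

Let $\mathcal G(x,\omega)$ be a finite time average of a bounded observable of a dynamical system with parameter $x$, started from its invariant measure. Its mean is the ergodic average $G_0(x)$. If its covariance is $\Delta(x)$, then
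$$\mathbb E\,\tfrac12|y-\mathcal G(x,\omega)|_\Gamma^2=\Phi_0(x)+\tfrac12\operatorname{tr}\big(\Gamma^{-1}\Delta(x)\big).$$
When the right side is smooth, it is the potential $\Phi$ to which our theorems apply. The sampler then misses $\pi_0$ unless the trace is constant.

Two independent runs remove this bias. The value
$$\Phi_\epsilon=\tfrac12\big(y-\mathcal G(x,\omega_1)\big)^\top\Gamma^{-1}\big(y-\mathcal G(x,\omega_2)\big)$$
gives $\Phi=\Phi_0$ and $\eta_a\equiv0$, however short the averaging window.

## 3. Sampling With Least Squares Surrogates

Subsection 3.1 states the general error bound. Subsection 3.2 isolates the mechanism behind it, which is used again for the EGPS.

### 3.1. The Error Bound

Tensors carry the Euclidean norm, and $\|f\|_{C^\beta}=\max_{j\le\beta}\sup|\nabla^jf|$. Write $\langle g\rangle_t=N^{-1}\sum_ig(X^i_t)$. Let $\mu_t$ be the law of the ensemble and $\rho_t$ the law of a uniformly chosen particle. The *force error* is
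$$\mathsf F_t=\mathbb E\langle|\nabla f_t-\nabla\Phi|^2\rangle_t .$$

**Assumption 3.1.** Let $\beta\ge2$ be an integer. The number $L\ge10$ bounds $d$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\sup|\Phi_\epsilon|$ and $\|\Phi\|_{C^\beta}$. The initial ensemble satisfies $M_0=\mathbb E\langle|x|^2\rangle_0<\infty$.

Let $\alpha\in(0,1]$ be a logarithmic Sobolev constant for the smooth target, so that $\mathrm{KL}(\nu|\pi)\le\frac1{2\alpha}\int|\nabla\log\frac{d\nu}{d\pi}|^2d\nu$. One exists by the Holley–Stroock theorem [20]. The burn-in time is
$$t_*=L^C\big(\alpha^{-1}+\log(1+M_0)\big).$$

**Theorem 3.2.** There is $C=C(\beta)$ with the following property. Let Assumption 3.1 hold, let $\zeta\in[e^{-L},1]$, and put $\mathsf B=\{|x|\le3L^2\}$. Let $\mathcal F$ be a class of functions with $\|f\|_{C^\beta}\le L$, and suppose that:

1. some $f_*\in\mathcal F$ satisfies $|f_*-\Phi|\le\zeta$ on $\mathsf B$;
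2. $\mathcal F$ contains a $\zeta^2$-net for the $C^1(\mathsf B)$ norm with at most $\exp(LN\zeta^2)$ elements;
3. $|\eta_\zeta|\le L\zeta$ on $\mathsf B$.

Let $f_t\in\mathcal F$ minimize $N^{-1}\sum_i(f(X^i_{\underline t})-Y^i)^2$ to within $\zeta^2$, and let $\tau\le L^{-C}\zeta^{2/\beta}$. Then, for all $t\ge t_*$,
$$\|\rho_t-\pi\|_{\rm TV}\le \frac{L^C}{\alpha}\,\zeta,\qquad \mathsf F_t\le L^C\zeta^{2-2/\beta},\qquad \frac1N\mathrm{KL}(\mu_t|\pi^{\otimes N})\le\frac{L^C}\alpha\,\zeta^{2-2/\beta}.$$

**Remark 3.3.**

- For a fixed problem and small $\zeta$ one takes $L=\log(1/\zeta)$, so that $L^C$ is a logarithmic factor. The dependence on the dimension and on the amplitude of the noise is polynomial.
- If $\mathcal F$ lies in a $p$-dimensional linear space, condition 2 holds when $\zeta\ge\sqrt{3p/N}$.
- In Subsection 2.1, with $d$ fixed, splines of mesh proportional to $\zeta^{1/\beta}$ give total variation error $N^{-\beta/(2\beta+d)}+\epsilon^{\beta/(\beta+1)}$, up to logarithms. The first term is the minimax rate for regression on $N$ *independent* points [21]. Although the sampler uses the gradient of the fit, it attains the rate for values.
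- By Girsanov's theorem, $\frac N4\int_s^t\mathsf F_r\,dr$ bounds the relative entropy of the trajectories with respect to $N$ independent exact Langevin diffusions started from $X_s$. The dynamics are therefore recovered too.
- No algorithm can improve the powers of $\zeta$ in the first two bounds. Let $\Sigma=I$, let $\mathcal F=\{0\}$, and let every evaluation return $0$. The hypotheses hold for the four potentials $\pm\zeta\sin kx_1$ and $\pm\zeta\cos kx_1$ whenever $1\le k\le\zeta^{-1/\beta}$. For $k=1$ the targets differ by order $\zeta$ in total variation. For $k=\zeta^{-1/\beta}$, any $x$ and any vector $g$, the average of $|g-\nabla\Phi(x)|^2$ over the four potentials is at least $\frac12\zeta^{2-2/\beta}$.

### 3.2. From Values To Forces

The next result says that any fitting procedure of limited complexity which is accurate at its own training points produces accurate forces.

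**Proposition 3.4.** There are $C_0,C$, depending only on $\beta$, with the following property. Let Assumption 3.1 hold, with $|\nabla f_t|\le e^L$ for all $t$. Let $\zeta,T\in[e^{-L},1]$ and $D,B\in[1,e^L]$. Let $\mathcal H$ be a set of at most $\exp(LN\zeta^2)$ functions, each satisfying
$$|h|\le L,\qquad|\nabla h|\le D,\qquad|\nabla^\beta h|\le B,\qquad\|h\|_{C^\beta}\le e^L.$$
Suppose that for every $t\ge t_1$ there is a random $h_t\in\mathcal H$ with
$$\mathbb E\langle h_t^2\rangle_{\underline t}+\mathbb E\langle|\nabla(f_t-\Phi-h_t)|^2\rangle_t+\rho_t(|x|>D)\le L\zeta^2. \tag{3.1}$$
If $D^2T\le L^{-C_0}$ and $\tau\le L^{-C_0}T$, then for $t\ge t_1+1$,
$$\mathsf F_t+T^{-1}\mathbb E\langle h_t^2\rangle_t\le L^C\big(\zeta^2/T+B^2T^{\beta-1}\big).$$

Over a time $T$, independent diffusions spread to scale $\sqrt T$, and on that scale small values imply small gradients. Replacing the true particles by independent ones costs relative entropy of order $T\sup\mathsf F$ per particle. For small $T$ this cost can be absorbed. Appendix B proves the proposition and Theorem 3.2.

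## 4. The Ensemble Gaussian Process Sampler

The EGPS is not covered by Theorem 3.2, because its surrogate obeys no useful a priori bounds. These must be extracted from the dynamics. Subsection 4.1 defines the sampler and Subsection 4.2 bounds its bias. The proofs are in Appendix C.

### 4.1. Definition And Ergodicity

Let $k_l(x,x')=e^{-|x-x'|^2/2l^2}$ and $\mathsf K_{ij}=k_l(X^i_{\underline t},X^j_{\underline t})$. The EGPS is (1.1) with
$$f_t(x)=c+\sum_{i,j}k_l(x,X^i_{\underline t})\,(\mathsf K+N\gamma I)^{-1}_{ij}\,(Y^j-c). \tag{4.1}$$
In the notation of [1], $N\gamma=\sigma^2/\lambda$ is the ratio of noise variance to kernel amplitude. The centring constant $c$ is zero or the mean of the $Y^j$.

**Proposition 4.1.** Let $\Phi_\epsilon$ be bounded and measurable, and fix $N\ge1$ and $l,\gamma>0$. The EGPS, observed at refitting times if $\tau>0$, has a unique invariant law $\mu_\infty$. It converges to $\mu_\infty$ geometrically in total variation from every starting point, with constants that depend on $\Phi_\epsilon$ only through $\sup|\Phi_\epsilon|$.

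### 4.2. The Asymptotic Bias

**Theorem 4.2.** There is $C=C(\beta,d)$ with the following property. Let Assumption 3.1 hold with $\beta>2d+2$. Let $\ell\in[e^{-L},1]$ and $\varrho=\ell^\beta$, and suppose that
$$N\ge\varrho^{-2},\qquad \tau\le L^{-C}\ell^4,\qquad \sup|\eta_a|\le L\varrho\ \text{ for }\ a=L^{-C}\ell\varrho .$$
At each refit let $l\in[\ell,L\ell]$ and $\gamma\in[\varrho^2,L\varrho^2]$ be chosen by any adapted rule. Then, for all $t\ge t_*$,
$$\mathsf F_t\le L^C\ell^{2\beta-4d-4},\qquad \frac1N\mathrm{KL}(\mu_t|\pi^{\otimes N})\le\frac{L^C}\alpha\,\ell^{2\beta-4d-4}.$$

**Corollary 4.3.** In the setting of Subsection 2.1, let $G_0\in C_b^\infty$ and $\kappa\in(0,1)$. Fix $\beta$ large enough, depending on $d$ and $\kappa$, and take
$$l=\max\big(N^{-1/(2\beta)},\epsilon^{1/(\beta+3)}\big),\qquad\gamma=l^{2\beta},\qquad\tau\le l^5 .$$
There is $C_\kappa$, independent of $N$ and $\epsilon$, such that whenever $N^{-1}+\epsilon^2$ is small enough,
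$$\frac1N\mathrm{KL}\big(\mu_t\,|\,\pi_0^{\otimes N}\big)\le C_\kappa\big(N^{-1}+\epsilon^2\big)^{1-\kappa},\qquad t_*\le t\le\infty .$$

*Proof.* Take $\ell=l$ and $L=\log(1/l)$. For small $l$ we have $\epsilon/a\le L^Cl^2\le l$, so (2.1) gives the noise condition. Theorem 4.2 applies, and its bound has the stated form when $\beta$ is large. The case $t=\infty$ follows from Proposition 4.1 and lower semicontinuity of relative entropy. ∎

**Remark 4.4.**

- The posterior may be non-Gaussian and multimodal. The burn-in is polylogarithmic in $\min(N,1/\epsilon)$, and so stays bounded as $\epsilon\to0$.
- By uniqueness, $\mu_\infty$ is exchangeable. By superadditivity of entropy, any $k$ particles have relative entropy at most $2kC_\kappa(N^{-1}+\epsilon^2)^{1-\kappa}$ with respect to $\pi_0^{\otimes k}$.
- With $\tau=l^5$, reaching time $t_*$ takes $O(N^{1+\kappa})$ forward evaluations.
- Theorem 4.2 covers the empirical Bayes update of [1], provided it is projected onto the stated intervals.

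## 5. Conclusions

An ensemble that learns its potential from its own noisy evaluations samples as accurately as the regression permits. For bounded smooth problems this establishes the combination of robustness and accuracy for which the EGPS was designed.

The results have limits. The evaluations must be bounded, as they are for time averages of bounded observables. Unbounded misfits can be multiplied by a smooth cutoff, which alters only the tails of the unnormalized target, but we have not proved stability without it. We assume that (1.1) is solved exactly between refits, a step that needs no forward evaluations. The powers of $L$, and the exponent in Theorem 4.2 for finite $\beta$, are not optimized. Finally, $\Phi$ must be at least $C^2$, which excludes chaotic systems without linear response.

## References

1. O. R. A. Dunbar, A. B. Duncan, A. M. Stuart, M.-T. Wolfram, *Ensemble inference methods for models with noisy and expensive likelihoods*, arXiv:2104.03384.
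2. A. Garbuno-Inigo, F. Hoffmann, W. Li, A. M. Stuart, *Interacting Langevin diffusions: gradient structure and ensemble Kalman sampler*, SIAM J. Appl. Dyn. Syst. 19 (2020).
3. A. Garbuno-Inigo, N. Nüsken, S. Reich, *Affine invariant interacting Langevin dynamics for Bayesian inference*, SIAM J. Appl. Dyn. Syst. 19 (2020).
4. D. Maoutsa, S. Reich, M. Opper, *Interacting particle solutions of Fokker–Planck equations through gradient-log-density estimation*, Entropy 22 (2020).
5. H. Y. Tan, Y. Chen, *Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants*, arXiv:2609.03326.
6. G. A. Pavliotis, A. M. Stuart, U. Vaes, *Derivative-free Bayesian inversion using multiscale dynamics*, SIAM J. Appl. Dyn. Syst. 21 (2022).
7. A. Roy, L. Shen, K. Balasubramanian, S. Ghadimi, *Stochastic zeroth-order discretizations of Langevin diffusions for Bayesian inference*, Bernoulli 28 (2022).
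8. A. Della Noce, U. Vaes, *Analysis of a zeroth-order multiscale sampler*, arXiv:2610.17037.
9. C. Andrieu, G. O. Roberts, *The pseudo-marginal approach for efficient Monte Carlo computations*, Ann. Statist. 37 (2009).
10. A. M. Stuart, A. L. Teckentrup, *Posterior consistency for Gaussian process approximations of Bayesian posterior distributions*, Math. Comp. 87 (2018).
11. T. Helin, A. M. Stuart, A. L. Teckentrup, K. C. Zygalakis, *Introduction to Gaussian process regression in Bayesian inverse problems*, arXiv:2302.04518.
12. P. R. Conrad, Y. M. Marzouk, N. S. Pillai, A. Smith, *Accelerating asymptotically exact MCMC for computationally intensive models via local approximations*, J. Amer. Statist. Assoc. 111 (2016).
13. D. Li, *Robust surrogate-based Bayesian inference via sampling-based adaptive active learning*, arXiv:2608.00841.
14. A. G. Roberts, M. C. Dietze, J. H. Huggins, *Surrogate-based Bayesian inference: uncertainty quantification and active learning*, arXiv:2603.13646.
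15. D. Lacker, *On a strong form of propagation of chaos for McKean–Vlasov equations*, Electron. Commun. Probab. 23 (2018).
16. P.-E. Jabin, Z. Wang, *Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels*, Invent. Math. 214 (2018).
17. D. Russo, J. Zou, *Controlling bias in adaptive data analysis using information theory*, AISTATS (2016).
18. A. Block, A. Rakhlin, A. Shetty, *On the performance of empirical risk minimization with smoothed data*, COLT (2024).
19. J. M. Combes, L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. 34 (1973).
20. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
21. C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. 10 (1982).
22. F.-Y. Wang, *Integration by parts formula and shift Harnack inequality for stochastic equations*, Ann. Probab. 42 (2014).
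23. I. Steinwart, D. Hush, C. Scovel, *An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels*, IEEE Trans. Inform. Theory 52 (2006).
24. A. N. Kolmogorov, V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14 (1959).
25. M. Hairer, J. C. Mattingly, M. Scheutzow, *Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations*, Probab. Theory Related Fields 149 (2011).

## Appendix A. Comparison With Independent Particles

Constants $C$ may change from line to line. They depend only on $\beta$, and in Appendix C also on $d$. We write $u\preceq v$ for $u\le L^Cv$. A quantity is *negligible*, written $\mathrm{neg}$, if it is at most $e^{CL-L^2/2}$. It is then $\preceq e^{-kL}$ for every fixed $k$.

Variation of constants gives
$$X^i_t=e^{-t\Sigma^{-1}}X^i_0-\int_0^te^{-(t-r)\Sigma^{-1}}\nabla f_r(X^i_r)\,dr+\mathsf G^i_t. \tag{A.1}$$
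Here $\|e^{-t\Sigma^{-1}}\|\le e^{-t/L}$, and $\mathsf G_t^i$ is a centred Gaussian with covariance at most $LI$. In particular $\mathbb P(|\mathsf G^i_t|>L^2)\le e^{-L^2/2}$.

For $U\in\{0,\Phi\}$, let $\mathbb E_x$ denote expectation for the *reference diffusion*
$$dZ=-\nabla U(Z)\,dt-\Sigma^{-1}Z\,dt+\sqrt2\,dW,\qquad Z_0=x.$$
Fix a window $[t-s,t]$. The forces are bounded, so Girsanov's theorem provides a measure $\mathbb Q$ that agrees with $\mathbb P$ up to time $t-s$. Under $\mathbb Q$, given that past, the particles move on the window as independent reference diffusions. Seeds drawn at time $t$ remain fresh. Moreover
$$\mathrm{KL}(\mathbb P|\mathbb Q)=N\mathsf R,\qquad \mathsf R=\frac14\int_{t-s}^t\mathbb E\langle|\nabla f_r-\nabla U|^2\rangle_r\,dr .$$
We use the entropy inequality $\mathbb E_{\mathbb P}g\le\mathrm{KL}(\mathbb P|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^g$.

In the next lemma, $\psi$ is a functional of one particle's path on the window, and of its seed at time $t$ if one is drawn. Its ensemble average is $\langle\psi\rangle$.

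**Lemma A.1 (transfer).** Let $\kappa\ge0$.

(a) Consider $J$ functionals with $|\psi|\le\frac12$ and $\mathbb E_x\psi\le\kappa$ for all $x$. Then
$$\mathbb E\max_\psi\langle\psi-\psi^2\rangle\le\kappa+N^{-1}\log J+\mathsf R.$$

(b) Consider $J$ pairs of $[0,1]$-valued functionals with $\mathbb E_x\psi\le\mathbb E_x\psi'+\kappa$ for all $x$. Then
$$\mathbb E\max_{(\psi,\psi')}\langle\psi-3\psi'\rangle\le4\big(\kappa+N^{-1}\log J+\mathsf R\big).$$

*Proof.* Since $e^{u-u^2}\le1+u$ for $|u|\le\frac12$, conditional independence gives $\mathbb E_{\mathbb Q}\exp(N\max\langle\psi-\psi^2\rangle)\le Je^{N\kappa}$. The entropy inequality yields (a). For (b), apply (a) to $\chi=(\psi-\psi')/2$, for which $\chi-\chi^2\ge(\psi-3\psi')/4$. ∎

When $U=0$ and $a\le1/L$, the reference law at time $a^2$ is
$$\mathcal N(m,S),\qquad |m|\le|x|,\qquad \tfrac32a^2I\le S\le2a^2I. \tag{A.2}$$

**Lemma A.2 (averaging).** Let $Z$ have law (A.2), and suppose that $|\eta_a|\le\delta$ on the unit ball about $m$. For $u\in C^2_b$,
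$$|\mathbb E\,\eta(Z,\omega)u(Z)|\preceq(\delta+a^2)\big(|u(m)|+a\|\nabla u\|_\infty\big)+a^2\|\nabla^2u\|_\infty .$$

*Proof.* Let $S'=S-a^2I$ and $\xi'\sim\mathcal N(0,S')$. Then $\mathbb E\eta(Z,\omega)=\mathbb E\eta_a(m+\xi')$. Differentiating the Gaussian densities in $m$ gives
$$\mathbb E[(Z-m)\eta(Z,\omega)]=SS'^{-1}\,\mathbb E[\xi'\eta_a(m+\xi')].$$
We have $\|SS'^{-1}\|\le4$ and $|\eta_a(m+\xi')|\le\delta+2L|\xi'|^2$. Expand $u$ to first order about $m$, and use $|\eta|\le2L$ on the remainder. ∎

**Lemma A.3 (integration by parts).** Let $U=\Phi$ and $T\in[e^{-L},1]$. For a vector field $b\in C^1_b$ with $|b|\le e^{2L}$,
$$|\mathbb E_x\operatorname{div}b(Z_T)|\le L^CT^{-1/2}\,\mathbb E_x|b(Z_T)|+\mathrm{neg}.$$

*Proof.* As in [22], shift the path by $\theta rv/T$ at time $r$, for a fixed vector $v$. Apply Girsanov's theorem and differentiate at $\theta=0$. For $g\in C^1_b$ this gives
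$$\mathbb E_x\nabla g(Z_T)=\mathbb E_x[g(Z_T)\mathsf S],\qquad \mathsf S=\frac1{\sqrt2\,T}\int_0^T\big(I+r\nabla^2V(Z_r)\big)dW_r .$$
Since $\|\nabla^2V\|\le2L$, each coordinate of $\mathsf S$ has quadratic variation at most $3L^2/T$. Hence $\mathbb E_x(|\mathsf S|-L^CT^{-1/2})_+$ is negligible. Apply the identity to the components of $b$. ∎

**Lemma A.4 (forces control laws).** Suppose that $|\nabla f_t|\le e^L$ for all $t$. Suppose also that $\mathsf F_t\le\mathsf F$ for $t\ge t_2$, where $\mathsf F\ge e^{-2L}$ and $t_2\ge1+L\log(1+M_0)$. Then
$$\mathrm{KL}(\mu_t|\pi^{\otimes N})\le2N\mathsf F/\alpha\qquad\text{for }t\ge t_2+CL/\alpha.$$

*Proof.* Write $\Pi=\pi^{\otimes N}$ and $H_t=\mathrm{KL}(\mu_t|\Pi)$.

We first bound $H_t$ crudely for $t\ge t_2$. Let $X'$ be an independent sample of the product prior. The process
$$r\mapsto X_{t-1+r}+(1-r)e^{-r\Sigma^{-1}}(X'-X_{t-1}),\qquad0\le r\le1,$$
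runs from $X'$ to $X_t$. It solves the Ornstein–Uhlenbeck equation with an additional drift, whose mean square is at most $Ne^{CL}$ by (A.1). By Girsanov's theorem, $\mu_t$ has relative entropy at most $Ne^{CL}$ with respect to the product prior. Since $|\Phi|\le L$, also $H_t\le Ne^{CL}$.

Let $P$ be the semigroup of $N$ independent exact Langevin diffusions at time $1/\alpha$. By tensorization and Gross's theorem [20], $P$ is a contraction from $L^2(\Pi)$ to $L^4(\Pi)$. For bounded $g$, two applications of the entropy inequality give
$$\tfrac12\mathbb Eg(X_{t+1/\alpha})\le\frac{N\mathsf F}{4\alpha}+\mathbb E\log Pe^{g/2}(X_t)\le\frac{N\mathsf F}{4\alpha}+\frac14H_t+\frac12\log\Pi(e^g).$$
Taking the supremum over $g$ gives $H_{t+1/\alpha}\le\frac12H_t+N\mathsf F/(2\alpha)$. Iterate $CL$ times. ∎

## Appendix B. Analysis For Least Squares Surrogates

### B.1. Proof Of Proposition 3.4

Take $U=\Phi$ and put
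$$\mathsf e=\zeta^2/T+B^2T^{\beta-1},\qquad v_t=\mathbb E\langle h_t^2\rangle_t,\qquad\bar{\mathsf F}(t)=\sup_{r\ge t}\mathsf F_r.$$
Let $t\ge t_1+T$. The exponents implied in Steps 1–3 do not depend on $C_0$, provided $C_0$ is large.

*Step 1: values between refits.* We claim that
$$v_t\preceq\zeta^2+\tau\bar{\mathsf F}(t-T). \tag{B.1}$$
For $\tau=0$ this follows from (3.1). Otherwise put $s=L^3\tau$ and $u=t-\underline t\le\tau$, and let $|x|\le D$.

On the unit ball about $x$ we have $|\nabla V|\le3LD$. Also $sD^2\le L^{-C_0}$. The exponential martingale inequality then shows the following, under both the law of $Z$ and the law of $x+\sqrt2W$. Outside an event of negligible probability, the path stays in that ball until time $2s$, and the log-density between the two laws has modulus at most $1$.

The density of $\mathcal N(x,2(s+u)I)$ with respect to $\mathcal N(x,2sI)$ at $z$ is at most $\exp(\tau|z-x|^2/4s^2)$. This is at most $e$, outside a set of negligible mass under the first law. Combining the three comparisons gives, for $0\le g\le1$,
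$$\mathbb E_xg(Z_{s+u})\le e^3\,\mathbb E_xg(Z_s)+\mathrm{neg}.$$
Apply Lemma A.1(b) on $[\underline t-s,t]$ to
$$\psi=e^{-3}L^{-2}\mathbf 1_{|Z_0|\le D}\,h(Z_{s+u})^2,\qquad\psi'=L^{-2}h(Z_s)^2,\qquad h\in\mathcal H.$$
Evaluate at $h=h_t$, and use (3.1) to bound the $\psi'$ term and to remove the indicator. This proves (B.1).

*Step 2: interpolation for one reference particle.* Fix $x$ and $h\in\mathcal H$. Put
$$c_j=\zeta+T^{j/2}\big(\mathbb E_x|\nabla^jh(Z_T)|^2\big)^{1/2},\qquad M=\max_{0\le j\le\beta}c_j.$$
For $1\le j<\beta$, the field $b=\frac12\nabla|\nabla^{j-1}h|^2$ satisfies
$$|b|\le|\nabla^{j-1}h||\nabla^jh|,\qquad \operatorname{div}b\ge|\nabla^jh|^2-\sqrt d\,|\nabla^{j-1}h||\nabla^{j+1}h|.$$
Lemma A.3 and Cauchy–Schwarz give $c_j^2\preceq c_{j-1}M$. If the maximum is attained at some $j<\beta$, descending from $j$ gives $M\preceq c_0$. Otherwise $M=c_\beta$. In both cases $c_1\preceq c_0+c_\beta$, and so
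$$\mathbb E_x|\nabla h(Z_T)|^2\preceq T^{-1}\mathbb E_xh(Z_T)^2+\mathsf e .$$

The right side may be truncated:
$$\mathbb E_x|\nabla h(Z_T)|^2\le K\,\mathbb E_x\min\big(h(Z_T)^2/T,D^2\big)+K\mathsf e,\qquad 1\le K\preceq1. \tag{B.2}$$
To see this, let $z$ be the endpoint of the noiseless flow from $x$. By Gronwall's inequality there is $R$, with $1\le R\preceq1$, such that $|Z_T-z|\le R\sqrt T$ outside an event of negligible probability. Off that event there are two cases.

- If $|h(z)|\le2RD\sqrt T$, then $h(Z_T)^2/T\le9R^2D^2$. Truncation loses only a factor $9R^2$.
- Otherwise $h(Z_T)^2/T\ge D^2$, and (B.2) follows from $|\nabla h|\le D$.

*Step 3: transfer.* Apply Lemma A.1(b) on $[t-T,t]$ to
$$\psi=\frac{|\nabla h(Z_T)|^2}{KD^2},\qquad\psi'=\min\Big(\frac{h(Z_T)^2}{TD^2},1\Big),\qquad\kappa=\frac{\mathsf e}{D^2}.$$
This gives
$$\mathbb E\langle|\nabla h_t|^2\rangle_t\preceq v_t/T+\mathsf e+D^2\zeta^2+D^2T\,\bar{\mathsf F}(t-T).$$
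With (3.1), (B.1) and $D^2\le1/T$, we obtain
$$\mathsf F_t\preceq\mathsf e+(\tau/T+D^2T)\,\bar{\mathsf F}(t-T).$$

*Step 4: contraction.* Choose $C_0$ so large that $\bar{\mathsf F}(t)\le L^C\mathsf e+\frac12\bar{\mathsf F}(t-T)$. A priori $\bar{\mathsf F}\le4e^{2L}$. After $\lceil8L\rceil$ iterations, which take time less than $\frac12$, we have $\bar{\mathsf F}\preceq\mathsf e$. Then (B.1) gives $v_t\preceq T\mathsf e$. ∎

### B.2. The Force And Entropy Bounds In Theorem 3.2

If $\zeta>1/L$, the first two bounds of the theorem are trivial and the third follows from Lemma A.4. So let $\zeta\le1/L$.

Put $r_0=2L^2+1$ and $t_0=L\log(1+M_0)+L^2$. By (A.1),
$$\rho_t(|x|>r_0)\le2\zeta^2,\qquad t\ge t_0. \tag{B.3}$$
Let $t\ge t_0+1$ be a refitting time. Use the window $[t-\zeta^2,t]$ with $U=0$, so that $\mathsf R\preceq\zeta^2$.

For $g$ in the net put $u=g-f_*$. If $|x|\le r_0$, Lemma A.2 with $a=\zeta$ gives, at the end of the window,
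$$\mathbb E_x[\eta u]\preceq\zeta|u(m)|+\zeta^2\preceq\zeta\,\mathbb E_x|u|+\zeta^2.$$
Hence $\mathbb E_x[\eta u-u^2/32]\preceq\zeta^2$. Take
$$\psi=\theta\,\mathbf 1_{|Z_0|\le r_0}\,(\eta u-u^2/32),\qquad\theta=(288L^2)^{-1}.$$
Then $|\psi|\le\frac12$ and $\psi^2\le\theta u^2/32$. Lemma A.1(a) and (B.3) give
$$\mathbb E\max_g\langle\eta u-u^2/16\rangle_t\preceq\zeta^2 .$$

Let $g_t$ be a net element nearest to $f_t$. Replacing $g_t$ by $f_t$ costs $\preceq\zeta^2$, by condition 2 inside $\mathsf B$ and by (B.3) outside. Thus $u_t=f_t-f_*$ satisfies
$$\mathbb E\langle\eta u_t\rangle_t\le\tfrac1{16}\mathbb E\langle u_t^2\rangle_t+L^C\zeta^2.$$
Comparing the least squares objective at $f_t$ and at $f_*$ gives
$$\langle u_t^2\rangle_t\le2\langle\eta u_t\rangle_t+\tfrac12\langle u_t^2\rangle_t+2\langle(f_*-\Phi)^2\rangle_t+\zeta^2 .$$
Therefore $\mathbb E\langle u_t^2\rangle_t\preceq\zeta^2$.

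It follows that $h_t=g_t-\Phi$ satisfies (3.1) for $t\ge t_0+2$, once $L$ is replaced by a sufficiently large fixed power of itself. Apply Proposition 3.4 with that power, $D=3L^2$, $B=2L$ and $T=L^{-C}\zeta^{2/\beta}$. For $t\ge t_0+3$,
$$\mathsf F_t\preceq\zeta^{2-2/\beta},\qquad\mathbb E\langle h_t^2\rangle_t\preceq\zeta^2. \tag{B.4}$$
Lemma A.4 now gives the entropy bound.

### B.3. The Total Variation Bound In Theorem 3.2

Pinsker's inequality would give only $\zeta^{1-1/\beta}$. We recover the lost derivative by testing the force error against a fixed vector field.

Let $b\in C^1_b$ be deterministic, with $|b|\le1$ and $|\operatorname{div}b|\le1$. We claim that
$$|\mathbb E\langle\nabla(f_t-\Phi)\cdot b\rangle_t|\preceq\zeta,\qquad t\ge t_0+4. \tag{B.5}$$
Let $h=g-\Phi$, with $g$ in the net. Since $\nabla h\cdot b=\operatorname{div}(hb)-h\operatorname{div}b$, Lemma A.3 with $T=1$ provides $K\preceq1$ such that
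$$\mathbb E_x(\nabla h\cdot b-K|h|)(Z_1)\le\mathrm{neg}.$$
Apply Lemma A.1(a) on $[t-1,t]$, with $U=\Phi$, to these functionals multiplied by $L^{-C}$. This yields
$$\mathbb E\langle\nabla h_t\cdot b\rangle_t\preceq\mathbb E\langle|h_t|+h_t^2+|\nabla h_t|^2\rangle_t+\zeta^2+\bar{\mathsf F}(t-1).$$
By (3.1) and (B.4), the right side is $\preceq\zeta+\zeta^{2-2/\beta}\le2\zeta$. The same holds for $-b$. Replacing $h_t$ by $f_t-\Phi$ costs $\preceq\zeta$, which proves (B.5).

Let $\phi\in C_c^\infty$ with $|\phi|\le1$, and put $\phi_u(x)=\mathbb E_x\phi(Z_u)$, with $U=\Phi$. Then
$$\|\nabla^j\phi_u\|_\infty\preceq(u\wedge1)^{-j/2},\qquad j=1,2. \tag{B.6}$$
We check that the constants here are polynomial in $L$. With $O_u$ the Ornstein–Uhlenbeck semigroup,
$$\phi_u=O_u\phi-\int_0^uO_{u-r}(\nabla\Phi\cdot\nabla\phi_r)\,dr.$$
For $u\le1$, Mehler's formula gives $\|\nabla^jO_ug\|_\infty\preceq u^{-j/2}\|g\|_\infty$ and $\|\nabla^2O_ug\|_\infty\preceq u^{-1/2}\|\nabla g\|_\infty$. Split the integral at $u/2$. It follows that the integral operator has norm $\preceq\sqrt{u_0}$ for the norm $\sup_{u\le u_0}\sum_{j\le2}u^{j/2}\|\nabla^j\phi_u\|_\infty$. It is thus a contraction for $u_0=L^{-C}$. This proves (B.6) for $u\le u_0$, and the semigroup property extends it to all $u$.

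Put $u_*=L/\alpha$, and let $t\ge t_*$. Itô's formula gives
$$\rho_t(\phi)-\rho_{t-u_*}(\phi_{u_*})=-\int_0^{u_*}\mathbb E\langle\nabla(f_{t-u}-\Phi)\cdot\nabla\phi_u\rangle_{t-u}\,du .$$
For $u\le\zeta^2$ the integrand has modulus $\preceq u^{-1/2}$. For larger $u$ it has modulus $\preceq\zeta/(u\wedge1)$, by (B.5) and (B.6). The integral therefore has modulus $\preceq\zeta/\alpha$.

Finally, convexity and superadditivity of entropy give
$$\mathrm{KL}(\rho_{t-u_*}|\pi)\le N^{-1}\mathrm{KL}(\mu_{t-u_*}|\pi^{\otimes N})\preceq1/\alpha.$$
The exact dynamics reduce relative entropy by the factor $e^{-2\alpha u_*}\le\zeta^2$. By Pinsker's inequality, $|\rho_{t-u_*}(\phi_{u_*})-\pi(\phi)|\preceq\zeta/\sqrt\alpha$. Taking the supremum over $\phi$ completes the proof. ∎

## Appendix C. Analysis For The EGPS

Let $H_l$ be the reproducing kernel Hilbert space of $k_l$, with norm $\|\cdot\|$, and write $w_z=k_l(\cdot,z)$. For each $z$, the functions
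$$w_z(x)\,\big((x-z)/l\big)^{\mathbf k}/\sqrt{\mathbf k!},\qquad\mathbf k\in\mathbb N_0^d, \tag{C.1}$$
form an orthonormal basis of $H_l$ [23]. Every $h\in H_l$ satisfies $|h|\le\|h\|$ and $|\nabla^jh|\le Cl^{-j}\|h\|$ for $j\le\beta$. The function $f-c$ in (4.1) minimizes $\langle(v-(Y-c))^2\rangle+\gamma\|v\|^2$ over $v\in H_l$. Here and below $\langle\cdot\rangle$ averages over the training data.

The alignment of the training points with the noise is measured by
$$\Xi=\sup\frac{\langle\eta\,w_zh\rangle^2}{\varrho^2\big(\langle h^2\rangle+\varrho^2\|h\|^2\big)}\le4L^2\varrho^{-2}.$$
The supremum is over $z\in\mathbb R^d$, $l\in[\ell,L\ell]$ and $h\in H_l\setminus\{0\}$. We write $\Xi_t$ for its value at time $\underline t$.

### C.1. Deterministic Bounds

**Lemma C.1.** For any training points, any hyperparameters in the stated intervals, and any $R\ge1$,
$$|\nabla^j(f-\Phi)|^2\preceq\ell^{-2j}(1+\Xi)\quad(0\le j\le\beta),$$
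$$\big\langle(f-\Phi)^2\mathbf 1_{|x|\le R}\big\rangle\preceq(R/\ell)^d\varrho^2(1+\Xi).$$

*Proof.* Let $v_z$ be the uncentred regression of the localized data $w_z(X^i)(Y^i-c)$. Put $\mathsf m(dz)=(2\pi l^2)^{-d/2}dz$. Since $\int w_z\,\mathsf m(dz)=1$, linearity gives $f-c=\int v_z\,\mathsf m(dz)$.

*Energy estimate.* Let $g_z$ be $w_z$ times the Taylor polynomial of $\Phi-c$ at $z$ of degree $\beta-1$. By (C.1), $\|g_z\|\preceq1$. By Taylor's theorem, $|w_z(\Phi-c)-g_z|\preceq\varrho$. Testing the normal equation against $h_z=v_z-g_z$ gives
$$\langle h_z^2\rangle+\gamma\|h_z\|^2=\langle\eta w_zh_z\rangle+\langle(w_z(\Phi-c)-g_z)h_z\rangle-\gamma(g_z,h_z)_{H_l}.$$
Put $E_z^2=\langle h_z^2\rangle+\varrho^2\|h_z\|^2$. The left side is at least $E_z^2$, and the right side is $\preceq\varrho\sqrt{1+\Xi}\,E_z$. Hence
$$\langle h_z^2\rangle\preceq\varrho^2(1+\Xi),\qquad\|v_z\|^2\preceq1+\Xi. \tag{C.2}$$

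*Decay away from $z$.* Fix a unit vector $\nu$, and put $\theta=1/(\beta L)$ and $\mathsf M_{ij}=\mathsf K_{ij}e^{\theta\nu\cdot(X^i-X^j)/l}$. Complete the square and use the characteristic function of $\xi\sim\mathcal N(0,I)$. For $q\in\mathbb R^N$,
$$q^\top\mathsf Mq=e^{\theta^2/2}\,\mathbb E\Big[\Big|\sum_jq_je^{\mathrm i\xi\cdot X^j/l}\Big|^2\cos(\theta\,\xi\cdot\nu)\Big]\ge-2N|q|^2\,\mathbb P(|\xi\cdot\nu|>\beta L).$$
Since $\gamma\ge e^{-2\beta L}$, this is at least $-\frac12N\gamma|q|^2$.

Write $v_z=\sum_ip_ik_l(\cdot,X^i)$, and take $q_i=e^{\theta\nu\cdot(X^i-z)/l}p_i$. The entries of $(\mathsf M+N\gamma I)q$ are
$$e^{\theta\nu\cdot(X^i-z)/l}\,w_z(X^i)(Y^i-c),$$
which have modulus at most $3L$. Thus $\sum_i|q_i|\le\sqrt N|q|\le6L/\gamma$. Choosing $\nu$ in the direction of $x-z$ gives
$$|\nabla^jv_z(x)|\le CL\gamma^{-1}l^{-j}e^{-\theta|x-z|/l}.$$

*Assembly.* The region $|z-x|>\beta L^3l$ contributes negligibly to $\int\nabla^jv_z(x)\,\mathsf m(dz)$ and to $\int w_z(x)\,\mathsf m(dz)$. Its complement has $\mathsf m$-measure $\preceq1$. The first claim follows from (C.2). For the second, Cauchy–Schwarz gives
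$$(f-\Phi)^2(x)\preceq\varrho^2+\int_{|z-x|\le\beta L^3l}h_z(x)^2\,\mathsf m(dz).$$
Average over the training points with $|x|\le R$, and use (C.2). ∎

### C.2. The Noise Statistic For Independent Particles

Put $n=N\varrho^2\ge1$.

**Lemma C.2.** Let the $X^i\sim\mathcal N(m_i,S)$ be independent, with $S$ as in (A.2) and with fresh seeds. Suppose that $a\le\min(\ell\varrho,1/L)$ and $\sup|\eta_a|\le L\varrho$. There is $K$, independent of $a$ and the $m_i$, with $4L^2\le K\preceq1$ and
$$\mathbb P(\Xi>Kv)\le e^{-nv},\qquad v\ge1.$$

*Proof.* By the deterministic bound on $\Xi$ we may assume $nv\le N$.

Let $u=w_zh$ with $\|h\|\le1$. Then $|u|\le\min(|h|,w_z)$ and $|\nabla^ju|\le C\ell^{-j}$ for $j\le2$. Put
$$s_u^2=\varrho^2+N^{-1}\sum_iu(m_i)^2.$$
Lemma A.2 gives $|\mathbb E\langle\eta u\rangle|\preceq\varrho s_u$. The independent summands $\eta u(X^i)$ have sub-Gaussian norms $\preceq|u(m_i)|+\varrho$. By Hoeffding's inequality for sub-Gaussian variables,
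$$\mathbb P\big(|\langle\eta u\rangle|>L^C(\varrho+\sqrt{r/N})\,s_u\big)\le2e^{-r},\qquad r>0. \tag{C.3}$$

With probability at least $1-e^{-2N}$ we have $N^{-1}\sum_i|X^i-m_i|^2\le Ca^2$. On this event $s_u^2\preceq\langle h^2\rangle+\varrho^2$ for every $u$. On the same event, $\langle\eta u\rangle$ is negligible unless $z$ is within $CL^2\sqrt N$ of some $m_i$.

We cover the remaining functions $u$. By (C.1), $u(x)=u_0((x-z)/l)$, where
$$u_0(x)=e^{-|x|^2}\sum_{\mathbf k}c_{\mathbf k}x^{\mathbf k}/\sqrt{\mathbf k!},\qquad\sum_{\mathbf k} c_{\mathbf k}^2\le1.$$
The terms with $|\mathbf k|>M$ contribute at most
$$e^{-|x|^2}\Big(\sum_{j>M}|x|^{2j}/j!\Big)^{1/2}\le2^{-M/2}.$$
In the supremum norm, $u$ is $C/\ell$-Lipschitz in $(z,l,(c_{\mathbf k}))$. Taking $M=CL$, we obtain a $\varrho^2$-net of log-cardinality $\preceq1+\log N\preceq n$. The last step uses $\log N\le n+2\beta L$.

Apply (C.3) over this net with $r=L^Cnv$. Outside probability $\frac12e^{-nv}$, we have $|\langle\eta u\rangle|\preceq\varrho\sqrt v\,s_u$ on the net. Since $s_u\ge\varrho$, the bound extends to all the functions it covers. Normalizing $\|h\|=1$ gives $\Xi\preceq v$. The total exceptional probability is at most $e^{-2N}+\frac12e^{-nv}\le e^{-nv}$. ∎

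### C.3. Proof Of Theorem 4.2

Write $C_1$ for the exponent in the hypotheses on $a$ and $\tau$. The exponents in Lemmas C.1 and C.2 do not depend on it.

*Step 1: the ensemble does not lock onto the noise.* Put
$$\vartheta=\frac n{4K},\qquad\Lambda(t)=\log\mathbb Ee^{\vartheta(1+\Xi_t)}.$$
Let $t\ge a^2$ be a refitting time, and use the window $[t-a^2,t]$ with $U=0$. Integrating the tail bound of Lemma C.2 gives
$$\mathbb E_{\mathbb Q}e^{2\vartheta(1+\Xi_t)}\le e^{n/2}(e^{n/2}+1)\le e^{2n}.$$
Two applications of Cauchy–Schwarz, the second with the exponential martingale, give
$$e^{\Lambda(t)}\le e^n\Big(\mathbb E\frac{d\mathbb P}{d\mathbb Q}\Big)^{1/2}\le e^n\Big(\mathbb E\exp\Big[\frac32N\int_{t-a^2}^t\langle|\nabla f_r|^2\rangle_r\,dr\Big]\Big)^{1/4}.$$
By Lemma C.1, $|\nabla f_r|^2\preceq\ell^{-2}(1+\Xi_r)$. Also $Na^2\ell^{-2}=L^{-2C_1}n$. For large $C_1$, the exponent is therefore at most $\vartheta$ times the average of $1+\Xi_r$ over the window. Jensen's inequality yields
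$$\Lambda(t)\le n+\tfrac14\sup_{t-a^2\le r\le t}\Lambda(r).$$

We have $\Lambda(t)=\Lambda(\underline t)$, and a priori $\Lambda\le ne^{CL}$. Iterating $CL$ times takes time at most $CL(a^2+\tau)\le1$. Hence $\Lambda(t)\le2n$ for $t\ge1$. By Markov's inequality,
$$\mathbb P\big(1+\Xi_t>4K(2+L^2)\big)\le e^{-L^2},\qquad t\ge1. \tag{C.4}$$

*Step 2: confinement.* Let $t\ge1$. Outside the event in (C.4), Lemma C.1 places $f_t-\Phi$ in the class
$$\mathcal C=\{h\in C^\beta:\ |\nabla^jh|\le L^C\ell^{-j},\ 0\le j\le\beta\}.$$
On every event and at all times, $|\nabla f_t|\le e^{CL}$.

Insert these bounds into (A.1). For $t\ge t_0:=1+L^3+L\log(1+M_0)$, the quantity $\mathbb E\langle(|x|-L^C/\ell)_+\rangle_t$ is negligible. So $\rho_t(|x|>D)$ is negligible for some $D=L^C/\ell$. We take $D$ large enough to bound gradients in $\mathcal C$ as well.

*Step 3: forces and laws.* Put $\zeta=\ell^{\beta-2d}$. The unit ball of $C^k$ on the unit cube has a $\delta$-net in the supremum norm of log-cardinality at most $C\delta^{-d/k}$ [24]. Apply this with $k=\beta-1$ to $h$ and its first derivatives, on cubes of side $\ell$ rescaled to unit size. We obtain a $\zeta$-net $\mathcal H\subset\mathcal C$ for the norm of $C^1(\{|x|\le D\})$, with
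$$\log|\mathcal H|\preceq(D/\ell)^d(\zeta\ell)^{-d/(\beta-1)}\preceq\ell^{-3d}\le N\zeta^2 .$$

Let $h_t\in\mathcal H$ be nearest to $f_t-\Phi$. By Lemma C.1 with $R=D$, by (C.4) and by Step 2, the left side of (3.1) is
$$\preceq\ell^{-2d}\varrho^2+\zeta^2\le2\zeta^2,\qquad t\ge t_0+1.$$
Apply Proposition 3.4 with a sufficiently large fixed power of $L$, with $B=L^C\ell^{-\beta}$, and with $T=L^{-C}\ell^4$. Its condition on $\tau$ holds for large $C_1$. It gives
$$\mathsf F_t\preceq\ell^{2\beta-4d-4}+\ell^{2\beta-4}\le2\ell^{2\beta-4d-4},\qquad t\ge t_0+2.$$
Lemma A.4, with the same power of $L$, completes the proof. ∎

### C.4. Proof Of Proposition 4.1

Comparing the regression objective at $f-c$ and at $0$ gives $\gamma\|f-c\|^2\le4\sup|\Phi_\epsilon|^2$. The force is therefore bounded. By Girsanov's theorem, (1.1) has a unique weak solution. Observed at multiples of $\tau$, or of $1$ if $\tau=0$, it is a Markov chain, with kernel $P$ say.

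By (A.1), $\int|x'|\,P(x,dx')\le\theta|x|+\mathrm{const}$ for some $\theta<1$.

Let $Q$ be the corresponding Ornstein–Uhlenbeck kernel. The Girsanov density has bounded second moment, so $Q(x,A)^2\le\mathrm{const}\cdot P(x,A)$. For $x$ in a bounded set, $Q(x,\cdot)$ dominates a fixed multiple of the uniform law on the unit ball. One of $A$ and $A^c$ has mass at least $\frac12$ under that law. Hence, on each bounded set, $\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-\delta$ for some $\delta>0$.

Harris' theorem [25] states that a Lyapunov bound, together with this overlap on the sublevel sets, implies a unique invariant law and geometric convergence in total variation. When $\tau=0$, uniqueness shows that this law is invariant at all times. All the constants used depend on $\Phi_\epsilon$ only through its supremum norm. ∎
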